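# Trading Off Voting Axioms for Privacy by a Single Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Xia, Cao, and Wang stated six upper bounds on the three-way tradeoffs among differential privacy (DP) and pairs of approximate voting axioms. We give a shorter proof based on one observation: take the alternative that attains the largest winning probability in a family of profiles, and rank it last. This yields their tradeoff between the Condorcet criterion and the Condorcet loser criterion in one line. The same observation yields their next three bounds, and removes the neutrality assumption from them. The remaining two bounds are false as stated. We give counterexamples, prove corrected versions, and show that the original inequalities hold for sufficiently large electorates.

**Keywords:** Voting · Differential Privacy · Computational Social Choice

## 1 Introduction

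A voting axiom typically demands that some alternative must win or must lose. Differential privacy (DP) [3] limits how much one ballot can change a winning probability, so a private rule can meet such demands only approximately. Li et al. [7] measured the approximation by four parameters: $\alpha$ for the Condorcet criterion, $\eta$ for the Condorcet loser criterion, $\beta$ for Pareto efficiency, and $\gamma$ for SD-efficiency. Their main result, Theorems 1–6 of [7], bounds each pair of parameters under $\epsilon$-DP. The first of these bounds is $\alpha\eta\leqslant e^{\epsilon}$.

Their proofs choose explicit profiles and then need a way to compare different alternatives. They either travel to a second profile and back, or relabel the alternatives, which requires neutrality. This suggests the following question.

> *Can the tradeoffs be read off one profile, with one use of privacy?*

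### 1.1 Our contributions

Firstly, we answer the question positively for five of the six pairs by letting the rule select the profile (Lemma 1). Theorems 1–4 below contain the corresponding bounds of [7], and Theorem 6 is the corrected form of their last bound. Each takes one or two lines given the lemma, whose proof takes a few lines. None assumes neutrality.

Secondly, we determine where the original statements need repair.

- Theorem 1 of [7] needs at least three alternatives. If the number of voters is fixed, it also needs that number to be odd. The original proof uses both conditions, and neither can be dropped (Proposition 1).
- Theorems 5 and 6 of [7] are false when $n\epsilon$ is small, where $n$ is the number of voters (Proposition 2), so they cannot be proved as stated. We prove corrected versions, and we prove the original inequalities for large $n$ (Proposition 3). The corrected Theorem 5 uses a second short lemma and retains neutrality.

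No result of [7] is assumed. All references to its statements are to the arXiv version of July 2023; we have not compared them with the text of the UAI 2025 version.

### 1.2 Related work and discussions

The approximate Condorcet criterion comes from [6], and the other three approximate axioms from [7]. Li et al. [8] studied analogous tradeoffs for committee voting, again with round trips between profiles and relabeling. Recent work treats the margin of victory needed for a private rule to be reliable [5] and privacy in metric voting [9].

The closest proofs are those of [7], and we know of no shorter ones. Their proof of Theorem 1 applies DP twice and each axiom twice, then cancels a probability and takes a square root. Their full proofs of Theorems 2 and 3 repeat this with other profiles. Their sketch of Theorem 2 and their proofs of Theorems 4–6 instead use a separate inequality: under a neutral $\epsilon$-DP rule, any two winning probabilities at one profile are within a factor $e^{n\epsilon}$. That inequality fails without neutrality, as constant rules show. Lemma 1 replaces both the round trip and the inequality, and each axiom is then applied at a single profile.

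Several ingredients are borrowed. Padding with opposite ballots, chaining Pareto comparisons, testing SD-efficiency against a point mass, and the summations in Theorems 4 and 6 all appear in [7]. Carrying a likely outcome to another input by group privacy is the basic step of packing arguments [4], and maximal entries of a private mechanism's probability matrix are used in [1]. Lemma 2 is in the spirit of option-set arguments for two voters [2]. Our addition to the main proof is the choice of profile in Lemma 1.

## 2 Preliminaries

Let $A$ be a set of $m\geqslant2$ alternatives. A *profile* $P=(\succ_1,\dots,\succ_n)$ consists of $n\geqslant1$ rankings (linear orders) of $A$. A *voting rule* $f$ assigns to each profile a probability distribution $f_P$ on $A$. It is *neutral* if $f_{\sigma P}(\sigma a)=f_P(a)$ for all $P$, $a$, and permutations $\sigma$ of $A$.

An alternative is the *Condorcet winner* if a strict majority prefers it to each other alternative. It is the *Condorcet loser* if each other alternative is preferred to it by a strict majority. Put $d=1$ for odd $n$ and $d=2$ for even $n$.

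**Differential privacy.** The rule $f$ is $\epsilon$-DP, where $\epsilon>0$, if $f_P(a)\leqslant e^{\epsilon}f_{P'}(a)$ for all $a$ whenever $P$ and $P'$ differ in one vote. Changing votes one at a time gives

$$f_P(a)\leqslant e^{k\epsilon}f_{P'}(a)\quad\text{if $P$ and $P'$ differ in at most $k$ votes.}\tag{1}$$

**Axioms of voting.** Let $\alpha,\eta,\beta,\gamma>0$. Each condition below is required at every profile $P$.

- *$\alpha$-Condorcet criterion:* if $w$ is the Condorcet winner, then $f_P(w)\geqslant\alpha f_P(a)$ for all $a\neq w$.
- *$\eta$-Condorcet loser criterion:* if $c$ is the Condorcet loser, then $f_P(a)\geqslant\eta f_P(c)$ for all $a\neq c$.
- *$\beta$-Pareto efficiency:* if all voters prefer $a$ to $b$, then $f_P(a)\geqslant\beta f_P(b)$.
- *$\gamma$-SD-efficiency:* no distribution $\xi$ satisfies $\xi(U)\geqslant f_P(U)/\gamma$ for all sets $U=\{a:a\succ_j y\}$, where $j$ is a voter and $y\in A$.

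Our arguments are unchanged if some inequality in the last definition is required to be strict.

Write $\ell_j$ for the last alternative of voter $j$. If $f$ is $\gamma$-SD-efficient and all voters in $P$ have the same top alternative, then

$$\gamma\leqslant1-\min_j f_P(\ell_j).\tag{2}$$

Otherwise every set $U$ above has $f_P(U)<\gamma$, and the point mass on the common top alternative violates the definition.

## 3 DP-Axioms Tradeoff

This section finds a profile at which the worst alternative is nearly as likely to win as any other.

**Lemma 1 (Ranking the Maximizer Last).** *Let $f$ be $\epsilon$-DP, and let $1\leqslant k\leqslant n$ with $n-k$ even. There is a profile $P$, unanimous if $k=n$, whose majority relation is a ranking $a_1\succ\dots\succ a_m$ and whose probabilities $p_i=f_P(a_i)$ satisfy*

$$p_m>0\qquad\text{and}\qquad p_i\leqslant e^{k\epsilon}p_m\quad\text{for all }i.$$

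*Proof.* Fix the last $n-k$ votes as pairs of opposite rankings. Let $P_R$ be the profile in which the first $k$ voters all vote $R$; its majority relation is $R$. Let $M>0$ be the maximum of $f_{P_R}(a)$ over all $R$ and $a$, and let $z$ be an alternative attaining it. Take $P=P_R$ for a ranking $R$ with $z$ last. Then $p_i\leqslant M$ by maximality, and $M\leqslant e^{k\epsilon}p_m$ by (1). ∎

At this profile, $a_1$ is the Condorcet winner and $a_m$ is the Condorcet loser. If $k=n$, then all voters prefer $a_i$ to $a_{i+1}$, and (2) gives $\gamma\leqslant1-p_m$. The two-way bounds $\alpha\leqslant e^{d\epsilon}$, $\eta\leqslant e^{d\epsilon}$ (take $k=d$) and $\beta^{m-1}\leqslant e^{n\epsilon}$ (take $k=n$) follow at once from $p_1\leqslant e^{k\epsilon}p_m$.

## 4 Tradeoff between Axioms under DP

Throughout this section, $f$ is an $\epsilon$-DP rule. The numbers $p_i$ are those of Lemma 1, with $k=n$ unless stated otherwise. We write

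$$E=e^{n\epsilon},\qquad T=1+\beta^{-1}+\dots+\beta^{-(m-2)}.$$

Our theorems are numbered as in [7] and summarized in Table 1. The proofs of Propositions 1–3, which the theorems do not use, are in the Appendix.

**Table 1.** Upper bounds of the three-way tradeoffs.

| Theorem | Bound proved here | Comparison with [7] |
|---|---|---|
| 1 | $\alpha\eta\leqslant e^{d\epsilon}$ | same for odd $n$; even $n$ added |
| 2 | $\alpha\beta^{m-2}\leqslant E$ | same, without neutrality |
| 3 | $\eta\beta^{m-2}\leqslant E$ | same, without neutrality |
| 4 | $\gamma\leqslant1-\frac{\alpha}{(\alpha+m-1)E}$ | same, without neutrality |
| 5 | $\gamma\leqslant1-\frac{\eta}{mE}$ | corrected by the factor $m$ |
| 6 | $\gamma\leqslant\frac{ET}{1+ET}$ | corrected from $T-1$ to $T$, without neutrality |

**Tradeoff between Condorcet consistency.** We begin with the two Condorcet axioms.

**Theorem 1.** *Let $m\geqslant3$. If $f$ satisfies the $\alpha$-Condorcet criterion and the $\eta$-Condorcet loser criterion, then $\alpha\eta\leqslant e^{\epsilon}$ for odd $n$, and $\alpha\eta\leqslant e^{2\epsilon}$ for even $n$.*

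*Proof.* With $k=d$, we have $\alpha\eta\,p_m\leqslant\alpha p_2\leqslant p_1\leqslant e^{d\epsilon}p_m$. ∎

The definition of DP in [7] takes profiles of all sizes as the domain. A rule on that domain therefore satisfies $\alpha\eta\leqslant e^{\epsilon}$, by restriction to any odd $n$. The next proposition shows that this bound is tight and that its hypotheses are needed.

**Proposition 1.**

*(a) If $m\geqslant3$, every pair $\alpha,\eta\geqslant1$ with $\alpha\eta=e^{\epsilon}$ is achieved by an $\epsilon$-DP rule.*

*(b) If $m=2$, then $\alpha=\eta=e^{\epsilon}$ is achievable.*

*(c) For every $m\geqslant3$ and even $n$, some $(\ln2)$-DP rule achieves $\alpha=\eta=3/2$, so that $\alpha\eta>e^{\epsilon}$.*

**Condorcet consistency against Pareto efficiency.** Next, we combine one Condorcet comparison with $m-2$ Pareto comparisons.

**Theorem 2.** *If $f$ satisfies the $\alpha$-Condorcet criterion and $\beta$-Pareto efficiency, then $\alpha\beta^{m-2}\leqslant e^{n\epsilon}$.*

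*Proof.* We have $\alpha\beta^{m-2}p_m\leqslant\alpha p_2\leqslant p_1\leqslant Ep_m$. ∎

**Theorem 3.** *If $f$ satisfies the $\eta$-Condorcet loser criterion and $\beta$-Pareto efficiency, then $\eta\beta^{m-2}\leqslant e^{n\epsilon}$.*

*Proof.* We have $\eta\beta^{m-2}p_m\leqslant\beta^{m-2}p_{m-1}\leqslant p_1\leqslant Ep_m$. ∎

**Condorcet consistency against SD-efficiency.** For the Condorcet criterion, it suffices to bound $p_m$ from below.

**Theorem 4.** *If $f$ satisfies the $\alpha$-Condorcet criterion and $\gamma$-SD-efficiency, then*

$$\gamma\leqslant\frac{\alpha+m-1-\alpha e^{-n\epsilon}}{\alpha+m-1}.$$

*Proof.* We have $1=\sum_ip_i\leqslant\frac{\alpha+m-1}{\alpha}\,p_1\leqslant\frac{\alpha+m-1}{\alpha}\,Ep_m$, and $\gamma\leqslant1-p_m$. ∎

For the Condorcet loser criterion, we use a bound on $\gamma$ alone whose exponent is about half of $n\epsilon$.

**Lemma 2.** *If $n\geqslant2$ and $f$ is neutral and $\gamma$-SD-efficient, then $\gamma\leqslant1-\delta$, where $\delta=e^{-\lceil n/2\rceil\epsilon}/m$.*

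*Proof.* Split the voters into two blocks of at most $\lceil n/2\rceil$ voters each. Let $(R,S)$ be the profile in which the blocks vote $R$ and $S$, and let $\bar R$ be the reverse of $R$. At $(R,\bar R)$ some alternative has probability at least $1/m$, say the $i$-th alternative of $R$. By neutrality, the same $i$ works for every $R$.

Any profile $(R,S)$ differs in only one block from $(R,\bar R)$, and likewise from $(\bar S,S)$. By (1), the $i$-th alternative of $R$ and the $(m+1-i)$-th alternative of $S$ both have probability at least $\delta$ at $(R,S)$.

If $i\in\{1,m\}$, apply (2) with $R=S$. Otherwise take distinct $x,y,z\in A$. Let $R$ rank $x$ first, $y$ in position $i$, and $z$ last. Let $S$ rank $x$ first, $z$ in position $m+1-i$, and $y$ last. Both last alternatives have probability at least $\delta$, so (2) applies again. ∎

**Theorem 5.** *Let $n\geqslant3$. If $f$ is neutral and satisfies the $\eta$-Condorcet loser criterion and $\gamma$-SD-efficiency, then $\gamma\leqslant1-\eta e^{-n\epsilon}/m$.*

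*Proof.* By Section 3, $\eta\leqslant e^{d\epsilon}\leqslant e^{\lfloor n/2\rfloor\epsilon}$. Hence $\eta e^{-n\epsilon}/m\leqslant\delta$, and Lemma 2 applies. ∎

**Pareto efficiency against SD-efficiency.** The last pair again needs only Lemma 1.

**Theorem 6.** *If $f$ satisfies $\beta$-Pareto efficiency and $\gamma$-SD-efficiency, then $\gamma\leqslant ET/(1+ET)$.*

*Proof.* We have $1-p_m=p_1+\dots+p_{m-1}\leqslant Tp_1\leqslant ETp_m$, and $\gamma\leqslant1-p_m$. ∎

**The original forms of Theorems 5 and 6.** For neutral rules, [7] states the stronger bounds

$$\gamma\leqslant1-\frac{\eta}{E}\tag{3}$$

and, with $\beta\neq1$ so that the expression is defined,

$$\gamma\leqslant\frac{E-E\beta^{2-m}}{E-E\beta^{2-m}+\beta-1}=\frac{E(T-1)}{1+E(T-1)}.\tag{4}$$

The argument given for (3) treats a bound on a ratio of probabilities as a bound on a probability. The argument for (4) omits the first term when evaluating the sum $T$. Both slips affect the truth of the statements.

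**Proposition 2.** *There is a neutral $\epsilon$-DP rule violating (3) whenever $E<m$, and one violating (4) whenever $(m-2)E<m-1$.*

However, Lemma 2 is strong enough to recover both bounds in large elections.

**Proposition 3.** *Let $f$ be neutral, $\epsilon$-DP, and $\gamma$-SD-efficient.*

*(a) If $f$ satisfies the $\eta$-Condorcet loser criterion and $(n-4)\epsilon\geqslant2\ln m$, then (3) holds.*

*(b) If $f$ is $\beta$-Pareto efficient with $\beta\neq1$, $m\geqslant3$, and $(n-5)\epsilon\geqslant6\ln(2m)$, then (4) holds.*

## 5 Conclusion and Future Work

Ranking the maximizer last proves the first four tradeoffs of Li et al. and the corrected sixth, each at one profile and without neutrality. A two-block argument proves the corrected fifth and recovers the two original inequalities for large electorates. We have not determined the exact parameter ranges in which (3) and (4) hold, since there is a gap between Propositions 2 and 3. It would also be useful to know the optimal exponent in Lemma 2, and whether that lemma needs neutrality.

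## Appendix: Missing Proofs in Section 4

**Proof of Proposition 1.** (a) At each profile choose distinct alternatives $w$ and $c$, taking $w$ to be the Condorcet winner if there is one and $c$ to be the Condorcet loser if there is one. Give weight $\alpha\eta$ to $w$, weight $1$ to $c$, and weight $\eta$ to every other alternative, and normalize. Both criteria hold. The total weight does not depend on the profile, and all weights lie in $[1,e^{\epsilon}]$, so the rule is $\epsilon$-DP.

(b) Select the majority winner, with ties broken arbitrarily, with probability $e^{\epsilon}/(1+e^{\epsilon})$. Otherwise select the other alternative. This rule is $\epsilon$-DP and satisfies both criteria with parameter $e^{\epsilon}$.

(c) Let $s_P(a)$ be $1$ for the Condorcet winner, $-1$ for the Condorcet loser, and $0$ otherwise. Let $\bar s_P$ be its average over $A$, and define

$$h_P(a)=1+\tfrac12\big(s_P(a)-\bar s_P\big)\in\big[\tfrac12,\tfrac32\big],\qquad f_P(a)=h_P(a)/m.$$

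If $w$ is the Condorcet winner and $a\neq w$, then $h_P(a)\leqslant1$, so $h_P(w)\geqslant h_P(a)+\frac12\geqslant\frac32h_P(a)$. If $c$ is the Condorcet loser and $a\neq c$, then $h_P(c)\leqslant1$, so $h_P(a)\geqslant h_P(c)+\frac12\geqslant\frac32h_P(c)$. Both criteria therefore hold with parameter $3/2$.

For privacy, fix $a$ and two profiles differing in one vote. There are three cases.

- The alternative $a$ is the Condorcet winner in one of them. As $n$ is even, its majority margins there are at least $2$, so they are nonnegative in the other profile. Thus in neither profile is $a$ the Condorcet loser or another alternative the Condorcet winner. Both values $h(a)$ lie in $[1,\frac32]$.
- The alternative $a$ is the Condorcet loser in one of them. By the symmetric argument, both values lie in $[\frac12,1]$.
- Otherwise $s(a)=0$ and $|\bar s|\leqslant1/m$ in both profiles, so both values lie in $[\frac56,\frac76]$.

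In each case the ratio of the two values is at most $2$. ∎

**Proof of Proposition 2.** A rule with $f_P(\ell_1)<1-\gamma$ at every profile is $\gamma$-SD-efficient, because a violating $\xi$ would need mass greater than $1$ on $A\setminus\{\ell_1\}$.

For (3), take the uniform rule. It is neutral and $\epsilon$-DP, satisfies the $1$-Condorcet loser criterion, and is $\gamma$-SD-efficient for every $\gamma<1-1/m$. If $E<m$, such a $\gamma$ can exceed $1-1/E$.

For (4), put $\beta=e^{\epsilon/(m-1)}>1$. Select the $i$-th alternative of voter 1 with probability proportional to $\beta^{-i}$. This rule is neutral, $\epsilon$-DP, and $\beta$-Pareto efficient. Since $f_P(\ell_1)<1/m$, it is $(1-1/m)$-SD-efficient. But $E(T-1)\leqslant(m-2)E<m-1$, so the right side of (4) is less than $1-1/m$. ∎

**Proof of Proposition 3.** (a) Since $\lfloor n/2\rfloor-d\geqslant(n-4)/2$, the hypothesis gives $e^{(\lfloor n/2\rfloor-d)\epsilon}\geqslant m$. Hence $\eta/E\leqslant e^{(d-n)\epsilon}\leqslant\delta$, and Lemma 2 gives (3).

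(b) Split the voters into $m$ groups of size at least $\lfloor n/m\rfloor$, indexed by $A$. Let group $a$ vote a ranking $R_a$ with $a$ last. Some alternative $z$ has probability at least $1/m$ at this profile. Making everyone vote $R_z$ changes at most

$$n-\lfloor n/m\rfloor\leqslant(n+1)(m-1)/m$$

votes. At the resulting unanimous profile $Q$, inequality (1) and Pareto efficiency give

$$\beta^{m-1}\leqslant\frac1{f_Q(z)}\leqslant m\,e^{(n+1)(m-1)\epsilon/m}.$$

As $3\leqslant m\leqslant2^{m-1}$, it follows that $\beta\leqslant2e^{(n+1)\epsilon/3}$. Also $T-1\geqslant1/\beta$, because $m\geqslant3$. Therefore

$$\frac1{1+E(T-1)}\leqslant\frac{\beta}{E}\leqslant2e^{(1-2n)\epsilon/3}\leqslant\frac{e^{-(n+1)\epsilon/2}}{m}\leqslant\delta,$$

where the third inequality is equivalent to $(n-5)\epsilon\geqslant6\ln(2m)$. Lemma 2 now gives (4). ∎
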